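# The Cost of Agreeing on Catastrophic Risk: A Sharp Bound for Two Bayesian Agents with Private Coins

Claude

*Autonomous unpublished manuscript*

## Abstract

Two computationally unbounded Bayesian agents with a common prior wish to agree on the Expected Shortfall of a catastrophe indicator at every tail level down to $\tau$. Equivalently, their probabilities of catastrophe must agree to relative error $\varepsilon$, ignoring differences below $\varepsilon\tau$. Fix $\varepsilon$ and the failure probability $\delta$. Nayebi's reduction to additive agreement, run with Aaronson's protocol, costs $O(\tau^{-2})$ bits, and a logarithmic potential improves this to $O(\log(1/\tau))$. We prove that with private coins the worst-case cost is $(2+o(1))\log_2\log_2(1/\tau)$ bits, for arbitrarily correlated signals. The coins are essential: on an explicit instance, deterministic and public-coin protocols need $\sqrt{\log_2(1/\tau)}-O(1)$ bits. Protocols with a fixed bound on the Bayes factor of each bit cost $\Theta(\log(1/\tau))$.

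## 1 Introduction

A human overseer who puts the chance of a catastrophe at $10^{-6}$ and an AI system that puts it at $10^{-12}$ agree to within a tiny additive error. They may still take opposite views on deployment. For safety purposes, agreement on a small probability should be judged relative to its size.

Nayebi (2025) models alignment as $\langle M,N,\varepsilon,\delta\rangle$-agreement, in which $N$ agents bring their expectations of $M$ objectives within $\varepsilon$ of one another. His appendix on tail risk handles Expected Shortfall at level $\tau$ by shrinking the tolerance to $\varepsilon\tau$, so the resulting upper bounds grow as $\tau^{-2}$. His discussion asks how particular risk measures change the cost of agreement.

We determine how far this dependence on $\tau$ can be reduced for his own example, a catastrophe indicator, when two agents with a common prior must agree at all levels in $[\tau,1]$. The answer is doubly logarithmic, with leading constant 2. Neither deterministic messages nor the bounded-Bayes-factor (BBF) messages he studies come close to this rate (Table 1). Our protocol attains it by letting each agent occasionally imitate other types, with a probability tuned to pin down the listener's posterior.

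| Protocol class | Lower bound (§4) | Upper bound (§5) |
|---|---|---|
| Private coins | $2\log n-O(1)$ | $2\log n+(\log\log n)^{O(1)}$ |
| Deterministic or public coins | $\sqrt n-O(1)$ | $O(n)$ |
| BBF$(\beta)$, fixed $\beta>1$ | $\Omega(n)$ | $O(n)$ |

*Table 1: Worst-case bits for two agents, one catastrophe, a common prior and fixed $\varepsilon,\delta\in(0,1)$. Here $n=\log_2(1/\tau)$.*

## 2 Related Work

Aumann (1976) and Geanakoplos and Polemarchakis (1982) established exact agreement. Aaronson (2005) showed that $O(1/(\delta\varepsilon^2))$ bits give additive agreement. His attenuated protocol also showed that deliberately degraded messages can beat the standard protocol on a particular instance. Collina et al. (2025) replace Bayesian rationality by calibration.

Closest in motivation are Frongillo, Neyman and Waggoner (2023), who extend Aaronson's theorem to Bregman divergences and cite catastrophic events as a reason. Our $O(n)$ baseline is a routine use of their idea with the potential $-\log$. Our main theorem is exponentially smaller than that baseline.

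When the goal is expected utility, a protocol's coins can be fixed without loss (Bedaywi et al. 2026). That argument fails for agreement, because fixing private coins changes the posteriors. Hellman and Cover (1971) found a loosely analogous benefit of randomization in finite-memory testing. We know of no earlier sharp bound for relative-error agreement.

## 3 Tail-Agreement Framework

**Setup.** A finite state space carries a common prior and a catastrophe indicator $Z\in\{0,1\}$. Alice observes a signal $x\in X$, her knowledge cell, and Bob observes $y\in Y$. In Proposition 1 only, $N$ agents broadcast about $M$ independent tasks.

**Information flow.** A protocol is a finite binary tree, and its cost is its depth. The transcript determines who speaks and when to stop. Each bit depends on the transcript and on the speaker's signal and private coins. The protocol is common knowledge, and $p_A,p_B$ denote the exact posteriors of $Z=1$ given an agent's signal and the transcript. Conditioning further on one's own coins changes nothing. Public coins can be fixed by averaging, since both agents condition on them.

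Following Nayebi, a protocol is BBF$(\beta)$ if the likelihood of every $b$-bit message varies by a factor of at most $\beta^b$ across states.

**Tail-agreement criterion.** An indicator with probability $p$ has Expected Shortfall $\mathrm{ES}^\sigma(p)=\min(1,p/\sigma)$ at level $\sigma$. Hence

$$\sup_{\tau\le\sigma\le1}|\mathrm{ES}^\sigma(p_A)-\mathrm{ES}^\sigma(p_B)|=\frac{|p_A-p_B|}{\max(p_A,p_B,\tau)}.$$

Two posteriors *match* if this quantity is at most $\varepsilon$. The agents *tail-agree* if their final posteriors match with probability at least $1-\delta$. With more agents or tasks, all pairs must match on all tasks simultaneously.

**Notation.** Logarithms are base 2, $n=\log(1/\tau)$ and $K=1/(1-\varepsilon)$. Unless stated otherwise, $\varepsilon,\delta\in(0,1)$ are fixed, implied constants may depend on them, and $n\to\infty$.

## 4 Lower Bounds

The proofs for this section are in Appendix A. The first bound applies to every protocol.

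**Proposition 1 (General Lower Bound).** *Let $M\ge1$, $N\ge2$, and suppose $m=\lfloor n/(N\log(2K^2))\rfloor\ge1$. There is a common prior on which tail agreement requires at least*

$$MN\log m-2\log\frac1{1-\delta}$$

*bits, even with private coins. For $M=1$ and $N=2$, this is $2\log n-O(1)$.*

Without private coins the cost is exponentially larger.

**Proposition 2 (Deterministic Lower Bound).** *Let $h\ge1$ be an integer, put $L=2^{h+2}K/(1-\delta)$, and suppose $2L^h\le1/\tau$. There is a two-agent instance with $h$-bit signals on which deterministic or public-coin tail agreement requires at least $h-\log\frac{2}{1-\delta}$ bits.*

*For fixed $\varepsilon,\delta$, this gives $\sqrt n-O(1)$. For fixed $\delta$, it gives $\Omega(\sqrt n)$ even when $K=2^{\sqrt n}$.*

In this instance the agents hold identical signals whenever there is no catastrophe. They must nevertheless send about as many bits as a signal contains. Forcing beliefs to move gradually is also expensive.

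**Proposition 3 (BBF Lower Bound).** *For $\beta>1$, there is a two-state instance on which BBF$(\beta)$ tail agreement requires at least $\bigl(n-\log\frac2{1-\delta}\bigr)/\log\beta$ bits.*

## 5 Convergence of Tail Agreement

We now show that Proposition 1 is sharp for two agents and one task.

**Theorem 1.** *Fix $\varepsilon,\delta\in(0,1)$. For all sufficiently large $n$ and every finite common prior, two agents with private coins can tail-agree using at most $2\log n+(\log\log n)^{O(1)}$ bits. The bound and the threshold on $n$ do not depend on the prior or the state space.*

### 5.1 Certified Rectangles

Put $P(x,y)=\Pr[x,y]$ and $Q(x,y)=\Pr[x,y,Z=1]+(\tau/K)P(x,y)$. A *rectangle* is a pair $(a,b)$ of nonnegative weight vectors on $X$ and $Y$. A *subrectangle* has pointwise smaller or equal weights. The rectangle's *mass* is

$$P(a,b)=\sum_{x,y}a(x)P(x,y)b(y),$$

and its *level* is $Q(a,b)/P(a,b)$. Sets and single signals stand for their indicator vectors.

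The likelihood of any transcript factors as $a(x)b(y)$. The agents' *estimates* at that transcript are

$$u=\frac{Q(x,b)}{P(x,b)}=p_A+\frac\tau K,\qquad v=\frac{Q(a,y)}{P(a,y)}=p_B+\frac\tau K.$$

They lie in $[\tau/K,2)$ and have two useful properties.

**(F1)** A message whose likelihood lies in $[\lambda,1]$ for every signal changes the listener's estimate by a factor in $[\lambda,1/\lambda]$. It does not change the speaker's estimate.

**(F2)** The posteriors match if $\max(u/v,v/u)\le(K+1)/2$.

The first is immediate from the formulas. For the second, suppose $p_A>p_B$ do not match, and let $\mu=\max(p_A,\tau)$. Then $u-v>\varepsilon\mu$ and $v\le2\mu/K$, so $u/v>1+\varepsilon K/2=(K+1)/2$.

Fix $\gamma>0$ with $7\sqrt\gamma\le\delta/2$ and $\frac{1+\sqrt\gamma}{1-\sqrt\gamma}\le\frac{K+1}2$.

**Definition 1.** A rectangle $(\hat a,\hat b)$ is *certified* if it has a subrectangle $(a,b)$ of mass $m>0$ such that, for some $c>0$,

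$$P(\hat a,\hat b)\le(1+\gamma)m,\tag{1}$$

$$\sum_xa(x)\,|Q(x,\hat b)-cP(x,b)|\le2\gamma cm,\qquad \sum_yb(y)\,|Q(\hat a,y)-cP(a,y)|\le2\gamma cm.\tag{2}$$

Multiplying $\hat a$ or $\hat b$ by a positive constant preserves certification.

On a certified rectangle, (1) and (2) give $\sum_xa(x)P(x,\hat b)\,|u/c-1|\le3\gamma m$. So at most $3\sqrt\gamma\,m$ of the mass of $(a,b)$ has $|u/c-1|>\sqrt\gamma$, and likewise for $v$. The remaining mass of $(\hat a,\hat b)$ is at most $\gamma m$. By (F2), *the conditional probability of a mismatch on a certified rectangle is at most $7\sqrt\gamma\le\delta/2$.*

The main step, proved in Appendix B, shows that rough knowledge of the two estimates yields a sizeable certified rectangle.

**Lemma 1 (Certified Rectangle Lemma).** *There are $C,r_0$, depending only on $\gamma$, with the following property. Let $P$ be a probability matrix, $Q\ge0$, $r\ge r_0$ and $\alpha_A\ge\alpha_B>0$. Suppose $A\subseteq X$ and $B\subseteq Y$ satisfy $P(A,B)\ge1/r$ and*

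$$\frac{Q(x,Y)}{P(x,Y)}\in[\alpha_A,2\alpha_A]\ \ (x\in A),\qquad \frac{Q(X,y)}{P(X,y)}\in[\alpha_B,2\alpha_B]\ \ (y\in B).$$

*Then there is a certified rectangle of mass at least $r^{-C}$ with $r^{-C}\le\hat a\le1$ and $0\le\hat b\le1$ everywhere.*

The bound does not depend on $\alpha_A/\alpha_B$ or on $\tau$. To apply the lemma at a transcript $(a,b)$, multiply both matrices entrywise by $a(x)b(y)/P(a,b)$ and discard signals of probability zero.

### 5.2 The Protocol

A *noisy report* from a list of $\ell$ values is the true value, except that with probability $1/\ell$ the sender privately *slips* and sends a uniformly random value. Every report therefore has likelihood at least $\ell^{-2}$.

Let $k_0=n+O(1)$ be the number of integers from $\lfloor\log(\tau/K)\rfloor$ to $0$. Set

$$R=\lceil3\log k_0\rceil,\qquad k=2R+1,\qquad r=(\log k)^3,\qquad J=\lceil r^{C+1}\rceil.$$

Thus $k=\Theta(\log n)$ and $J=(\log\log n)^{O(1)}$.

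**Algorithm 1: Tail Agreement**

1. The agents compute $\lfloor\log u\rfloor$ and $\lfloor\log v\rfloor$. They then send noisy reports $i_A,i_B$ of these values.
2. They repeat the following phase at most $J$ times.
   - **Locate.** They compute $\lfloor\log u\rfloor-i_A$ and $\lfloor\log v\rfloor-i_B$ from their current estimates, truncated to $[-R,R]$. They then send noisy reports of these values.
   - **Try.** If the hypothesis of Lemma 1 now holds, exchanging names if necessary, they take its rectangle $(\hat a,\hat b)$. Alice says "yes" with probability $\hat a(x)/2$. If she does, Bob says "yes" with probability $\hat b(y)/2$. They stop if both say "yes". If the hypothesis fails, they skip this step.

*Proof of Theorem 1.* The cost is at most $2\lceil\log k_0\rceil+J(2\lceil\log k\rceil+2)$, as required. Two "yes" messages leave the agents on a certified rectangle, so these endings contribute failure probability at most $\delta/2$. It remains to show that such an ending occurs with probability $1-o(1)$.

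Suppose no slip has occurred. By (F1), after step 1 we have $|\log u-i_A|\le2\log k_0+1$, and likewise for $v$. In a phase that does not stop the protocol, reports have likelihood at least $k^{-2}$. The first "yes" has likelihood at least $r^{-C}/2$, and any "no" has likelihood at least $1/2$. All such phases together therefore move $\log u$ and $\log v$ by $O(J\log k)=o(\log n)$. For large $n$, no truncation occurs.

Consequently, if there has been no slip by the end of a Locate step, each of $\lfloor\log u\rfloor,\lfloor\log v\rfloor$ lies in a publicly known set of at most $4\log k+3$ integers. Consider a transcript at that point for which the conditional probability of a slip so far is at most $1/2$. Some pair of values then has conditional probability at least

$$\frac1{2(4\log k+3)^2}\ge\frac1r.$$

So Lemma 1 applies, and the Try step is executed.

The probability of any slip during the run is at most $s=2/k_0+2J/k$. By Markov's inequality, a given Try step is skipped with probability at most $2s$. Hence some Try step is skipped with probability at most $2Js=o(1)$.

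Each executed Try step stops the protocol with conditional probability at least $r^{-C}/4$. The probability that all $J$ are executed and fail is at most $e^{-r/4}=o(1)$. All these estimates are uniform in the prior. ∎

### 5.3 Restricted Protocols

The remaining upper bounds in Table 1 follow from the logarithmic potential (Appendix C).

**Proposition 4 (Logarithmic Baseline).** *Two agents with a common prior can tail-agree deterministically with $O(n)$ bits. They can also do so by a BBF$(\beta)$ protocol with $O(n)$ bits, for any fixed $\beta>1$. If instead $\delta$ is fixed and $K=2^{\sqrt n}$, then $O(\sqrt n)$ deterministic bits suffice.*

Thus Proposition 3 is tight up to a constant factor, and so is Proposition 2 when $K=2^{\sqrt n}$.

## 6 Discussion

For two agents with a common prior and one catastrophe, there are three lessons.

1. **Deep tails are cheap to agree on.** Unlike a single expectation, the whole Expected Shortfall curve cannot be settled with a bounded number of bits. But the cost grows only doubly logarithmically in $1/\tau$.
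2. **Deterministic messages are not the best case.** Designed private noise can save exponentially over every deterministic protocol, even for unbounded agents.
3. **Gradual updating has a price.** Bounding the Bayes factor of each bit raises the cost from order $\log n$ to order $n$. Lower bounds for BBF protocols therefore need not describe agreement in general.

**Limitations and future work.** For fixed $\varepsilon$, we leave the deterministic cost between $\sqrt n$ and $n$. Theorem 1 is asymptotic, and its lower-order term depends heavily on $\varepsilon$ and $\delta$. It guarantees neither efficient computation nor closeness to the fully informed posterior. We have not extended it to general bounded losses, more agents, or differing priors.

## Appendix A: Proofs of Lower Bounds

Throughout this appendix, $t$ is the cost of a protocol that achieves tail agreement.

### A.1 Proof of Proposition 1

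We use a multiplicative version of Aaronson's sum instance. Let $L=2K^2$. Agent $i$ holds $x_i=(x_{i1},\dots,x_{iM})$, and all coordinates are independent and uniform on $\{0,\dots,m-1\}$. Given the signals, catastrophe $j$ occurs independently with probability $L^{-\sum_ix_{ij}}\ge\tau$.

Fix a leaf with likelihood $\prod_ia_i(x_i)$, where $0\le a_i\le1$. The agents' signals remain independent at this leaf. So agent $i$'s posterior on task $j$ is $L^{-x_{ij}}$ times a constant depending only on $i$, $j$ and the leaf.

Matching posteriors have ratio in $[1/K,K]$. Since $L>K^2$, a match allows at most one value of each difference $x_{ij}-x_{i'j}$. Among signal tuples on which everyone matches, any one agent's signal therefore determines all the others.

Write $W=m^M$ and $|a_i|=\sum_{x_i}a_i(x_i)$. The leaf has probability $\pi=W^{-N}\prod_i|a_i|$. Its contribution to the success probability is at most

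$$W^{-N}\min_i|a_i|\le W^{1-N}\pi^{1/N}.$$

Summing over at most $2^t$ leaves and using concavity gives $1-\delta\le W^{1-N}2^{t(1-1/N)}$. Hence $t\ge N\log W-\frac N{N-1}\log\frac1{1-\delta}$. ∎

### A.2 Proof of Proposition 2

The states are pairs $(x,y)$ of $h$-bit strings with $x\ge y$ lexicographically, and $Z=\mathbf 1[x\ne y]$. Give weight 1 to each state with $x=y$. Give weight $L^{-i(x,y)}$ to every other state, where $i(x,y)\in\{1,\dots,h\}$ is the first position at which the strings differ. Normalize these weights to obtain the prior. Each diagonal state has probability at most $2^{-h}$, and $\Pr[Z=1]\le2^h/L\le(1-\delta)/4$.

We use a fooling-set argument (Kushilevitz and Nisan 1997). A leaf of a deterministic protocol is a set $A\times B$. Suppose $|A\cap B|\ge2$, and let $z\in A\cap B$. At state $(z,z)$, the agents' odds of catastrophe are

$$O_A=\sum_{y\in B,\ y<z}L^{-i(z,y)},\qquad O_B=\sum_{x\in A,\ x>z}L^{-i(x,z)}.$$

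Both are at most 1, so each posterior lies between half its odds and its odds. Any other element of $A\cap B$ contributes to one of the sums, so they are not both empty.

Every position $i$ occurring in $O_A$ has $z_i=1$, while every position occurring in $O_B$ has $z_i=0$. The least position $s$ occurring in either sum thus occurs in only one of them. That agent's posterior is at least $L^{-s}/2\ge\tau$. The other agent's posterior is at most $2^hL^{-s-1}\le L^{-s}/(4K)$. These do not match.

Each leaf therefore contains at most one matching diagonal state. So $1-\delta\le2^{t-h}+(1-\delta)/4$, which gives the stated bound. The condition on $h$ reads

$$h\Bigl(h+2+\log K+\log\tfrac1{1-\delta}\Bigr)\le n-1,$$

and the two asymptotic claims follow. ∎

### A.3 Proof of Proposition 3

Alice knows $Z$, Bob knows nothing, and $\Pr[Z=1]=(1-\delta)/2$. After at most $t$ bits, Bob's posterior is at least $\beta^{-t}(1-\delta)/2$. The event $Z=0$ has probability greater than $\delta$, so some run with $Z=0$ ends in a match. There $p_A=0$, which forces $p_B\le\tau$. Thus $\beta^{-t}(1-\delta)/2\le\tau$. ∎

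## Appendix B: Proof of Lemma 1

Implied constants in this appendix depend only on $\gamma$.

### B.1 Balancing Rectangles

Call a rectangle of mass $m>0$ and level $c$ *balanced* if

$$\sum_xa(x)\,|Q(x,b)-cP(x,b)|\le\gamma cm,\qquad\sum_yb(y)\,|Q(a,y)-cP(a,y)|\le\gamma cm.$$

**Lemma 2 (Minimax Balancing).** *Let $Q$ be any nonnegative matrix, $P(a_0,b_0)>0$, $c_+>c_->0$ and $T=\lceil(8/\gamma)\ln(c_+/c_-)\rceil$. Suppose that*

- *$(a,b_0)$ has level at most $c_+$ whenever $2^{-T}a_0\le a\le a_0$, and*
- *$(a_0,b)$ has level at least $c_-$ whenever $2^{-T}b_0\le b\le b_0$.*

*Then $(a_0,b_0)$ has a balanced subrectangle of mass at least $2^{-T}P(a_0,b_0)$.*

*Proof.* For $s=0,\dots,T$, define a game whose payoff is the level of $(a,b)$. The maximizer chooses $2^{-s}a_0\le a\le a_0$, and the minimizer chooses $2^{-(T-s)}b_0\le b\le b_0$. A bilinear function on a product of polytopes has equal max-min and min-max (von Neumann 1928). Applying this to $Q-cP$ for each real $c$ shows that game $s$ has a value $c_s$. Optimal strategies exist by compactness.

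The strategies $a_0$ and $b_0$ show that $c_s\in[c_-,c_+]$. Hence some $s<T$ has

$$c_{s+1}\le e^{\gamma/8}c_s\le(1+\gamma/4)c_s.$$

Take $a$ optimal in game $s$ and $b$ optimal in game $s+1$. The rectangle $(a,b)$ has mass $m\ge2^{-T}P(a_0,b_0)$ and level $c\in[c_s,c_{s+1}]$.

Let $\Delta(x)=Q(x,b)-cP(x,b)$, so that $\sum_x a(x)\Delta(x)=0$. Obtain $a'$ by halving $a$ wherever $\Delta<0$. Then $a'$ is allowed in game $s+1$, and

$$\tfrac14\sum_xa(x)|\Delta(x)|=\sum_xa'(x)\Delta(x)\le(c_{s+1}-c)P(a',b)\le\gamma cm/4.$$

Similarly, obtain $b'$ by halving $b$ wherever $Q(a,y)>cP(a,y)$. Then $b'$ is allowed in game $s$, and

$$\tfrac14\sum_yb(y)\,|Q(a,y)-cP(a,y)|=cP(a,b')-Q(a,b')\le(c-c_s)m\le\gamma cm/4.\qquad∎$$

**Lemma 3 (Balance or Drop).** *There is a constant $C_1\ge1$ such that the following holds for all $G\ge2$ and $c_0>0$. A rectangle of mass $m_0>0$ and level at most $c_0$ has a subrectangle of mass at least $G^{-C_1}m_0$ that is balanced or has level at most $c_0/G$.*

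*Proof.* Call the rectangle $(a_0,b_0)$. Delete from $a_0$ the rows with $Q(x,b_0)>2c_0P(x,b_0)$. By Markov's inequality, at least half the mass remains. Let $T=\lceil(8/\gamma)\ln(2G)\rceil$. If some $b$ with $2^{-T}b_0\le b\le b_0$ now gives level at most $c_0/G$, take it. Otherwise apply Lemma 2 with $c_+=2c_0$ and $c_-=c_0/G$. In either case the mass is at least $2^{-T-1}m_0$. ∎

The next lemma makes row and column sums nearly proportional to prescribed vectors. Its preliminary pruning is standard in the search for nearly regular subgraphs; compare Alon, Krivelevich and Sudakov (2008). Write $\varphi(a)=\sum_xa(x)\varphi(x)$, and similarly $\psi(b)$.

**Lemma 4 (Degree Regularization).** *Let $(a_0,b_0)$ have mass $m_0>0$. Suppose $\varphi,\psi\ge0$ satisfy $P(x,b_0)\le\varphi(x)$ and $P(a_0,y)\le\psi(y)$ on the respective supports, and $\varphi(a_0),\psi(b_0)\le4$. Then some subrectangle $(a,b)$ of mass $m\ge m_0/(\log(16/m_0))^{O(1)}$ satisfies*

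$$\sum_xa(x)\Bigl|\frac{P(x,b)}m-\frac{\varphi(x)}{\varphi(a)}\Bigr|\le\gamma,\qquad\sum_yb(y)\Bigl|\frac{P(a,y)}m-\frac{\psi(y)}{\psi(b)}\Bigr|\le\gamma.\tag{3}$$

*Proof.* Call $d(x)=P(x,b_0)$ and $d'(y)=P(a_0,y)$ the original degrees, and discard rows and columns of degree zero. Rows with $d/\varphi<m_0/16$ carry mass at most $m_0/4$, as do columns with $d'/\psi<m_0/16$. The remaining ratios fall into $\ell=\lceil\log(16/m_0)\rceil$ intervals, each spanning a factor of 2. Restrict to one row class and one column class that together retain mass at least $\mu m_0$, where $\mu=1/(2\ell^2)$.

Repeatedly delete any row or column whose current degree is below $\mu/4$ times its original degree. The total mass lost is at most $\mu m_0/2$. Let $(a',b')$ be what remains. On its supports, $\varphi(x)/P(x,b')$ and $\psi(y)/P(a',y)$ each vary by a factor of at most $8/\mu$.

Now use the auxiliary matrix $Q'(x,y)=\varphi(x)\psi(y)$. Its level $c$ on $(a',b')$ is a weighted average of the row ratios $Q'(x,b')/P(x,b')$, and also of the column ratios. All these ratios therefore lie within a factor $8/\mu$ of $c$.

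Apply Lemma 2 to $Q'$ with $c_\pm=c(8/\mu)^{\pm1}$. It gives a subrectangle of mass at least $\ell^{-O(1)}m_0$ that is balanced for $Q'$. Dividing its balance inequalities by $\varphi(a)\psi(b)$ gives (3). ∎

### B.2 Constructing the Certified Rectangle

We apply Lemma 3 twice. If neither application finds a balanced rectangle, the level drops twice. A small admixture of imitating types then dominates both estimates, and Lemma 4 makes those estimates nearly constant. The first drop is much deeper than the second, which keeps the mass on which *both* agents imitate small even when the signals are correlated.

Rescale $Q$ so that $\alpha_B=1\le\alpha_A$, and put $\kappa=3C_1+2$. Call a quantity *large* if it is at least $r^{-O(1)}$. We take $r_0$ large enough for all the inequalities below. It suffices to find a certified rectangle with weights at most 4 whose mass and smallest row weight are large, since we can then divide both weight vectors by 4.

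**Step 0: the balanced case.** Suppose a subrectangle $(a,b)$ of $(A,B)$ is balanced, with large mass $m$ and large level $c$. Set

$$\hat a=a+\tfrac12\gamma m\min(1,c),\qquad\hat b=b.$$

Since $P(X,b)\le1$ and $Q(X,b)\le2$, conditions (1) and (2) hold, and we are done. In both uses of Lemma 3 below, the resulting mass and the threshold $c_0/G$ are large. We may therefore assume that both give a drop.

**Step 1: the first drop.** The level of $(A,B)$ is at most $Q(X,B)/P(A,B)\le2r$. Lemma 3 with $G=2r^{\kappa+1}$ gives a subrectangle $(a_1,b_1)$ of large mass $m_1$ with $Q(a_1,b_1)\le r^{-\kappa}m_1$.

The ratios $P(x,b_1)/P(x,Y)$ are at most 1, and rows with ratio below $m_1/2$ carry at most half the mass. The other rows fall into $O(\log r)$ dyadic classes. Restricting $a_1$ to one class gives $a_2$ and $\sigma\le1$ with

$$\sigma\le\frac{P(x,b_1)}{P(x,Y)}\le2\sigma\ \text{ on }\operatorname{supp}a_2,\qquad m_2:=P(a_2,b_1)\ge m_1/r.\tag{4}$$

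**Step 2: Alice's imitators.** Put $\eta=r^{-\kappa}m_2$ and $w=a_2+\eta$, so that $\eta\le w\le2$. Then

$$P(w,Y)\le\frac{m_2}\sigma+\eta\le\frac{2m_2}\sigma,\qquad Q(w,b_1)\le r^{-\kappa}m_1+2\eta\le2r^{1-\kappa}m_2.\tag{5}$$

For $y\in B$, the ratio $Q(w,y)/P(w,y)$ is at least $\eta/2$. By (5) and $a_2\le w$, columns where it exceeds $4r^{1-\kappa}$ carry at most half the mass of $(a_2,b_1)$. The other columns fall into $O(\log r)$ dyadic classes. Restricting $b_1$ to one class gives $b_2$ and $c_1\in[\eta/2,\,4r^{1-\kappa}]$ with

$$c_1\le\frac{Q(w,y)}{P(w,y)}\le2c_1\ \text{ on }\operatorname{supp}b_2,\qquad P(a_2,b_2)\ge m_2/r\ge\eta.\tag{6}$$

**Step 3: the second drop.** By (6),

$$Q(a_2,b_2)\le2c_1P(w,b_2)\le2c_1\bigl(P(a_2,b_2)+\eta\bigr)\le4c_1P(a_2,b_2).$$

Lemma 3 with $G=r^3$ gives a subrectangle $(a_3,b_3)$ of mass $m_3\ge r^{-3C_1-1}m_2$ and level at most $c_1/r^2$.

Apply Lemma 4 to $(a_3,b_3)$ with

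$$\varphi(x)=Q(x,Y)/\alpha_A,\qquad\psi(y)=Q(w,y)/c_1.$$

Its hypotheses follow from the assumption on $A$, from (6), and from $a_3\le w\le2$. Since $\log(16/m_3)=O(\log r)$, we obtain $(a,b)$ satisfying (3) with mass $m\ge m_3/\sqrt r$. Put $c=c_1/r$. Then

$$Q(a,b)\le cm/\sqrt r,\qquad m\ge r^{1/2-\kappa}m_2.\tag{7}$$

**Step 4: pinning the estimates.** Define

$$\lambda_A=\frac{cm}{Q(w,b)},\qquad\lambda_B=\frac{cm}{Q(a,Y)},\qquad\hat a=a+\lambda_Aw,\qquad\hat b=b+\lambda_B.$$

These choices give

$$Q(x,\hat b)-cP(x,b)=Q(x,b)+cm\Bigl(\frac{\varphi(x)}{\varphi(a)}-\frac{P(x,b)}m\Bigr),$$

$$Q(\hat a,y)-cP(a,y)=Q(a,y)+cm\Bigl(\frac{\psi(y)}{\psi(b)}-\frac{P(a,y)}m\Bigr).$$

By (3) and (7), both sums in (2) are at most $(r^{-1/2}+\gamma)cm\le2\gamma cm$.

**Step 5: imitation is rare.** Expand

$$P(\hat a,\hat b)=m+\lambda_AP(w,b)+\lambda_BP(\hat a,Y).$$

By (6), $c_1m\le c_1P(w,b)\le Q(w,b)\le4c_1$. Hence

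$$\lambda_AP(w,b)\le m/r,\qquad m/(4r)\le\lambda_A\le1/r.$$

In particular, $\hat a\le2w$. By (4) and $\alpha_A\ge1$,

$$Q(a,Y)\ge P(a,Y)\ge\frac{P(a,b_1)}{2\sigma}\ge\frac m{2\sigma},$$

so $\lambda_B\le2\sigma c$. Using (5), the bound $c\le4r^{-\kappa}$ and (7), we get

$$\lambda_BP(\hat a,Y)\le2\sigma c\cdot\frac{4m_2}\sigma\le32r^{-\kappa}m_2\le\frac{32m}{\sqrt r}.$$

Thus (1) holds for large $r$. Finally, $\hat a\le4$ and $\hat b\le2$, while the mass $m$ and the lower bound $\hat a\ge\lambda_A\eta$ are both large. This proves Lemma 1. ∎

## Appendix C: Proof of Proposition 4

At a transcript $(a,b)$ with level $c$, let $P^*$ and $Q^*$ be the distributions proportional to $a(x)P(x,y)b(y)$ and $a(x)Q(x,y)b(y)$. A message $e$ multiplies $c$ by $Q^*(e)/P^*(e)$. The expected decrease of $\log c$ is therefore the Kullback–Leibler divergence of the message's law under $P^*$ from its law under $Q^*$.

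The potential $\log c$ stays in an interval of length $H=n+\log K+1$. The density of an agent's signal under $Q^*$, relative to $P^*$, is $\xi=u/c$ for Alice and $\xi=v/c$ for Bob.

Stop as soon as the conditional probability of a mismatch is at most $\delta/2$. At any other transcript, put $\Lambda=\sqrt{(K+1)/2}$. By (F2), some agent has $\xi\notin[1/\Lambda,\Lambda]$ with probability greater than $\delta/4$. That agent speaks as follows.

- **Fixed $K$.** Send $\mathbf 1[\xi<1]$. Its probabilities under $P^*$ and $Q^*$ differ by $\frac12\mathbb E|\xi-1|\ge\delta(1-1/\Lambda)/8$. By Pinsker's inequality, the expected decrease is at least some constant $g>0$.
- **BBF$(\beta)$.** Send the same bit, flipped with probability $1/(1+\beta)$. This multiplies the difference by $(\beta-1)/(\beta+1)$, so again the decrease is at least a constant $g>0$.
- **$K=2^{\sqrt n}$.** Send $\mathbf 1[\xi<1/\Lambda]$. For large $n$, Markov's inequality gives $\Pr[\xi>\Lambda]\le\delta/8$. The bit therefore equals 1 with $P^*$-probability at least $\delta/8$, and its $Q^*$-probability is at least $\Lambda$ times smaller. The divergence is at least $g=(\delta/8)\log\Lambda-1=\Omega(\sqrt n)$.

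In each case, the protocol is still running after $t$ bits with probability at most $H/(gt)$. Cutting it off at $t=\lceil2H/(\delta g)\rceil$ gives total failure probability at most $\delta$ and the stated costs. ∎
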